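# Continuity thresholds for evolutionary variational and quasi-variational inequalities of traffic networks with fixed transit times

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether continuous data produce a continuous traffic equilibrium when flow needs a fixed time to traverse each link. The link costs are strongly monotone and Lipschitz in the flow, and demands and capacities vanish at the ends of the time horizon. We prove that the equilibrium link flows are continuous if the transit times span a space of dimension at most three over the rationals. For arbitrary transit times they are continuous if the data are Hölder in time with exponent greater than 1/2. Neither threshold can be moved: for every $\alpha<1/2$ we construct an acyclic network with transit times of rational rank four, cost $1+x$ on every link and $\alpha$-Hölder demands, whose unique equilibrium link flow has a jump.

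**Keywords** Dynamic traffic equilibrium · Evolutionary variational and quasi-variational inequalities · Flows over time · Continuity of solutions · Incommensurable delays

## 1 Introduction

Barbagallo proved in Refs. [1,2] that strongly monotone evolutionary variational inequalities with continuous data have continuous solutions. This justifies computing a dynamic traffic equilibrium at finitely many instants and interpolating. Later works treat weaker monotonicity [4], Lipschitz continuity [12] and retarded reactions of the users [3]. In the model of Ref. [2], however, a user occupies all the links of a path at the instant of departure, so the problem splits into one static problem for each instant.

Here the flow travels through the network. Each link has a fixed transit time, as in Ref. [7], and a cost depending on the flow entering it. Users who depart at different times now compete, and infinitely many instants may be coupled. Let $d$ be the dimension of the rational span of the transit times. For strongly monotone link costs that are Lipschitz in the flow, and continuous data with demands and capacities vanishing at the ends of the horizon, we prove the following.

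- If $d\le3$, the equilibrium link flows are continuous (Theorem 3).
- For every $d$, data that are $\alpha$-Hölder in time with $\alpha>1/2$ give $(\alpha-1/2)$-Hölder link flows (Theorem 5).
- For every $\alpha<1/2$ there is a network with $d=4$, affine time-independent costs and $\alpha$-Hölder demands whose equilibrium link flow jumps (Theorem 6).

The last statement is the main result. It also shows that, for rational transit times, there is no modulus of continuity independent of those times (Corollary 1). The case $\alpha=1/2$ remains open.

Rationality of the transit times is a familiar hypothesis in the structure theory of dynamic network programs with linear costs (see Ref. [14]), but the two thresholds above appear to be new. The continuity results of Refs. [9,13] concern dependence on flows or on network parameters in models with flow-dependent transit times, which we do not treat.

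The paper is organized as follows. Section 2 presents the model. Section 3 contains the continuity theorems, including one for networks with a single destination. In Sect. 4 we construct the discontinuous equilibria, and in Sect. 5 we consider elastic demands.

## 2 The dynamic model

Let $G=[N,L]$ be a directed graph with $n$ links, and let $\tau_e\ge0$ be the transit time of the link $e$. There are $l$ Origin-Destination (O/D) pairs and $m$ paths $R_1,\dots,R_m$. The paths of the $j$th pair form the set $\mathcal R_j$, and $\Phi$ is the pair-path incidence matrix. The capacities $\lambda,\mu\in C(\mathbb R,\mathbb R^m_+)$ and the demand $\rho\in C(\mathbb R,\mathbb R^l_+)$ vanish outside $[0,T]$ and satisfy $\lambda\le\mu$ and $\Phi\lambda\le\rho\le\Phi\mu$. Continuity at $0$ and $T$ is needed because an abrupt start of the demand would be carried downstream as a jump. We set

$$\mathbf K(t)=\{F\in\mathbb R^m:\ \lambda(t)\le F\le\mu(t),\ \Phi F=\rho(t)\},$$

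$$\mathbf K=\{F\in L^2(\mathbb R,\mathbb R^m):\ F(t)\in\mathbf K(t)\text{ a.e.}\}.$$

We say that there are *no capacity constraints* if $\lambda=0$ and $\mu_r=\rho_j$ for $R_r\in\mathcal R_j$.

Let $\tau_{r,e}$ be the total transit time of the links preceding $e$ on $R_r$. The link flows generated by the departure rates $F$, and the adjoint operator, are given by

$$(AF)_e(t)=\sum_{r:\,e\in R_r}F_r(t-\tau_{r,e}),\qquad (A^*p)_r(t)=\sum_{e\in R_r}p_e(t+\tau_{r,e}).$$

The additive group $\Gamma$ generated by the $\tau_e$ is isomorphic to $\mathbb Z^d$, and we call $d$ the *rank* of the transit times. We also write $AF(t)=\sum_\sigma A_\sigma F(t-\sigma)$, with finitely many $\sigma\in\Gamma$ and constant matrices $A_\sigma$. Feasible link flows vanish outside $J=[0,T+\sum_e\tau_e]$ and take values in $D=[0,\sum_r\max\mu_r]^n$.

The link cost is a function $c\in C(\mathbb R\times D,\mathbb R^n_+)$. Each link is paid for when it is entered, so the path cost is $C(H)=A^*c(\cdot,AH)$.

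**Definition 1** A flow $H\in\mathbf K$ is an equilibrium if, for almost every $t$ and any two paths $R_q,R_s$ of the same O/D pair,

$$C_q(H)(t)>C_s(H)(t)\ \Longrightarrow\ H_q(t)=\lambda_q(t)\ \text{ or }\ H_s(t)=\mu_s(t).$$

By the equivalences of Refs. [2,5], applied to the cost trajectory $t\mapsto C(H)(t)$, this condition is equivalent to the evolutionary variational inequality

$$H\in\mathbf K:\quad\int_0^T\langle C(H)(t),F(t)-H(t)\rangle\,dt\ge0,\quad\forall F\in\mathbf K,\tag{1}$$

and also to

$$H\in\mathbf K:\quad\langle C(H)(t),F-H(t)\rangle\ge0,\quad\forall F\in\mathbf K(t),\ \text{a.e. in }\mathbb R.\tag{2}$$

We use the following conditions, in which $\nu>0$ is fixed, $t\in\mathbb R$, and $x\ne y$ belong to $D$:

$$\langle c(t,x)-c(t,y),x-y\rangle\ge\nu\|c(t,x)-c(t,y)\|^2>0,\tag{3}$$

$$\langle c(t,x)-c(t,y),x-y\rangle\ge\nu\|x-y\|^2.\tag{4}$$

Together they say that $c$ is strongly monotone and Lipschitz in the flow. Condition (3) alone also allows strictly increasing separable Lipschitz costs such as $1+x_e^4$.

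**Theorem 1** *Under condition (3), problem (1) has a solution, and all solutions have the same link flow $x=AH$.*

*Proof* The operator $C$ is monotone and continuous on the nonempty, closed, bounded and convex set $\mathbf K$, so a solution exists (see Ref. [10], Chap. III). Two solutions satisfy $\int\langle c(t,x)-c(t,x'),x-x'\rangle\,dt\le0$, whence $x=x'$ a.e. □

Path flows need not be unique, so regularity is a question about $x$. We call $x$ continuous if it has a continuous representative.

We recall a sensitivity result for linear programs (see Ref. [16], Theorem 10.5).

**Lemma 1** *There is a constant $\kappa_0$, depending only on $\Phi$, with the following property. Let $K,K'$ be nonempty sets of the form $\{\lambda\le F\le\mu,\ \Phi F=\rho\}$, with data $z=(\lambda,\mu,\rho)$ and $z'$ respectively. If $F'$ minimizes a linear function on $K'$, then some minimizer $F$ of the same function on $K$ satisfies $\|F-F'\|\le\kappa_0\|z-z'\|$.*

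In particular, $\mathbf K(t_j)\to\mathbf K(t)$ in Mosco's sense when $t_j\to t$.

Finally, as in Refs. [2,15], the demand may depend on the equilibrium in an averaged way. Let $\rho\in C(\mathbb R\times D,\mathbb R^l_+)$ satisfy $\Phi\lambda(t)\le\rho(t,x)\le\Phi\mu(t)$, and let $\mathbf K(H)$ be the feasible set for the demand

$$\rho_H(t)=\frac1{|J|}\int_J\rho(t,AH(s))\,ds.$$

The elastic problem is the quasi-variational inequality

$$H\in\mathbf K(H):\quad\int_0^T\langle C(H)(t),F(t)-H(t)\rangle\,dt\ge0,\quad\forall F\in\mathbf K(H).\tag{5}$$

Throughout, $\kappa$ denotes a positive constant that may change from line to line.

## 3 Continuity for evolutionary variational inequalities with transit times

For costs that act instant by instant, the following result is known (see Theorem 6 and Remark 2 in Ref. [2]).

**Theorem 2** *Let the path cost have the form $C(t,H(t))$, where $C$ is continuous, has linear growth and is strongly monotone in the flow, uniformly in $t$. If $\lambda,\mu,\rho$ are continuous, then the equilibrium is unique and continuous.*

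Its proof combines compactness, Mosco's convergence and uniqueness at each instant. We keep this scheme, replacing an instant $t$ by its orbit $t+\Gamma$. The operators $A$ and $A^*$ act on functions defined on an orbit.

**Definition 2** An orbit equilibrium on $t+\Gamma$ is a family $h(s)\in\mathbf K(s)$, $s\in t+\Gamma$, such that $p=c(\cdot,Ah)$ satisfies

$$\langle A^*p(s),F-h(s)\rangle\ge0,\quad\forall F\in\mathbf K(s),\ \forall s\in t+\Gamma.$$

**Lemma 2** *Assume (3). If on every orbit all orbit equilibria have the same link flow $Ah$, then $x$ is continuous.*

*Proof* Fix a representative of a solution $H$, and let $\Omega$ be the set of $t$ for which $H$ restricts to an orbit equilibrium on $t+\Gamma$. Since $\Gamma$ is countable, (2) shows that $\Omega$ has full measure.

Let $t\in\mathbb R$ and $t_j\in\Omega$, $t_j\to t$. Every subsequence has a further subsequence along which $H(t_j+\gamma)$ converges for all $\gamma\in\Gamma$. By Mosco's convergence and the continuity of $c$, the limits form an orbit equilibrium on $t+\Gamma$. Hence $AH(t_j)$ converges to a value depending only on $t$. Thus the restriction of $AH$ to the dense set $\Omega$ extends continuously to $\mathbb R$. □

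Fix a basis of $\Gamma$, and let $|\gamma|_\Gamma$ be the maximum norm of the coordinates of $\gamma$. The part of an orbit lying in $J$ grows like $\mathbb Z^{d-1}$. The next proof uses the logarithmic cut-off that expresses the recurrence of $\mathbb Z^2$ (see Ref. [11]).

**Theorem 3** *Let $c$ satisfy (3), and let the transit times have rank at most three. Then the equilibrium link flow is continuous.*

*Proof* Let $h,h'$ be orbit equilibria on $t+\Gamma$, and put $u=h-h'$ and $q=c(\cdot,Ah)-c(\cdot,Ah')$. Both functions are bounded, $q$ vanishes outside $J$, and $\langle A^*q(s),u(s)\rangle\le0$ on the orbit. For a finitely supported $\eta\ge0$ it follows that

$$0\ge\sum_s\eta(s)^2\langle q(s),Au(s)\rangle+\sum_{s,\sigma}\big(\eta(s-\sigma)^2-\eta(s)^2\big)\langle q(s),A_\sigma u(s-\sigma)\rangle.$$

Write $\delta_\sigma(s)=\eta(s-\sigma)-\eta(s)$, so that the difference of squares equals $2\eta(s)\delta_\sigma(s)+\delta_\sigma(s)^2$. Condition (3) and Young's inequality give

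$$\sum_s\eta(s)^2\|q(s)\|^2\le\kappa\sum_{s\in J}\sum_\sigma\delta_\sigma(s)^2.\tag{6}$$

For large $R$ choose $\eta(t+\gamma)=\big(1-\log(1+|\gamma|_\Gamma)/\log R\big)^+$. Then

$$|\delta_\sigma(t+\gamma)|\le\frac{\kappa}{(1+|\gamma|_\Gamma)\log R},$$

and $\delta_\sigma(t+\gamma)=0$ for $|\gamma|_\Gamma>2R$.

Once all but one of the coordinates of $\gamma$ are fixed, the condition $t+\gamma\in J$ leaves boundedly many values for the last one. So at most $\kappa r^2$ such $\gamma$ satisfy $|\gamma|_\Gamma\le r$, for $r\ge1$. Summing over dyadic shells in (6), we obtain $\|q(t)\|^2\le\kappa/\log R$. Therefore $q(t)=0$, and $Ah(t)=Ah'(t)$ by (3). Since $t$ is an arbitrary point of the orbit, Lemma 2 applies. □

With a single destination the rank plays no role.

**Theorem 4** *Let $c$ satisfy (3) and (4). Suppose that $G$ is acyclic, all O/D pairs have the same destination, each $\mathcal R_j$ contains all the paths joining its pair, and there are no capacity constraints. Then the equilibrium link flow is continuous.*

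*Proof* Consider only the nodes and links lying on some path $R_r$. For an orbit equilibrium with link costs $p$, let $\pi_v(s)$ be the least cost of reaching the destination from the node $v$ at time $s$. For a link $e=(v,w)$ we have $p_e(s)\ge\pi_v(s)-\pi_w(s+\tau_e)$, with equality if flow enters $e$ at time $s$.

Let $y,q,\delta$ be the differences of the link flows, link costs and functions $\pi$ of two orbit equilibria on $t+\Gamma$. Then

$$q_e(s)y_e(s)\le\big(\delta_v(s)-\delta_w(s+\tau_e)\big)y_e(s).$$

Multiply by $\eta(s)$, where $\eta(t+\gamma)=\exp(-\varepsilon|\gamma|_\Gamma)$ and $0<\varepsilon<1$, and sum. The flow $y$ is conserved at every node except the destination, where $\delta=0$. Hence, by (4),

$$\nu\sum_s\eta(s)\|y(s)\|^2\le\sum_s\sum_{e=(v,w)}\big(\eta(s+\tau_e)-\eta(s)\big)\delta_w(s+\tau_e)y_e(s).$$

Since $\|q\|\le\|y\|/\nu$, we have $|\delta_w(s)|\le\kappa\sum_\sigma\|y(s+\sigma)\|$, with $\sigma$ ranging over a fixed finite subset of $\Gamma$. The right-hand side is therefore at most $\kappa\varepsilon\sum_s\eta(s)\|y(s)\|^2$, which is finite. For small $\varepsilon$ this forces $y=0$, and Lemma 2 applies. □

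For general networks we use the classical method of translations, based on the following estimate.

**Lemma 3** *Let $x,x'$ be the equilibrium link flows on the same network for the data $c$, $z=(\lambda,\mu,\rho)$ and $c'$, $z'$, with common $T$ and $D$. If the costs satisfy (3) and (4), then*

$$\|x-x'\|_{L^2}\le\kappa\big(\|z-z'\|_{L^2}+\|c(\cdot,x')-c'(\cdot,x')\|_{L^2(J)}\big),$$

*where $\kappa$ depends only on $\nu$, $n$ and $\Phi$.*

*Proof* Let $H,H'$ be equilibria with link costs $p,p'$. By (2) and Lemma 1, for almost every $t$ there is a minimizer $F$ of $\langle A^*p'(t),\cdot\rangle$ on $\mathbf K(t)$ with $\|F-H'(t)\|\le\kappa_0\|z(t)-z'(t)\|$. The minimality of $F$ and of $H(t)$ gives $\langle A^*(p-p')(t),H(t)-F\rangle\le0$. Replacing $F$ by $H'(t)$ and integrating, we find

$$\int_J\langle p-p',x-x'\rangle\,dt\le\kappa\|p-p'\|_{L^2(J)}\|z-z'\|_{L^2}.$$

Put $w=c(\cdot,x')-c'(\cdot,x')$, so that $p-p'=c(\cdot,x)-c(\cdot,x')+w$. With all norms in $L^2(J)$, conditions (3) and (4) yield

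$$\nu\|x-x'\|^2\le\|w\|\,\|x-x'\|+\kappa\big(\nu^{-1}\|x-x'\|+\|w\|\big)\|z-z'\|.$$

Young's inequality concludes the proof. □

**Theorem 5** *Let $c$ satisfy (3) and (4), and let $1/2<\alpha\le1$. Suppose that $\lambda,\mu,\rho$ and $c(\cdot,x)$ are $\alpha$-Hölder, uniformly in $x\in D$. Then the equilibrium link flow is $(\alpha-1/2)$-Hölder. Its Hölder constant depends on the transit times only through an upper bound for their sum.*

*Proof* Enlarge the horizon by one unit and apply Lemma 3 to the data and their translates by $h\in(0,1]$. This gives $\|x(\cdot+h)-x\|_{L^2}\le\kappa h^\alpha$. By the Cauchy–Schwarz inequality, the averages $x_h(t)=h^{-1}\int_t^{t+h}x$ satisfy

$$2\|x_{2h}(t)-x_h(t)\|=\|x_h(t+h)-x_h(t)\|\le\kappa h^{\alpha-1/2}.$$

Hence $x_{2^{-j}h}$ converges uniformly to a continuous representative of $x$, and $\|x-x_h\|_\infty\le\kappa h^{\alpha-1/2}$. Consequently $\|x(t+h)-x(t)\|\le\kappa h^{\alpha-1/2}$. □

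**Remark 1** If $c$ does not depend on $t$, then $w=0$ above, and (3) alone gives the same estimates for $p=c(x)$. Since $c$ is injective on the compact set $D$, the flow $x$ is again continuous.

## 4 Discontinuous equilibria in rank four

We now show that the rank in Theorem 3 cannot be raised and that the bound $1/2$ in Theorem 5 cannot be lowered. Let $1,\omega_1,\omega_2,\omega_3$ be linearly independent over $\mathbb Q$. In this section

$$\Gamma=\mathbb Z+\mathbb Z\omega_1+\mathbb Z\omega_2+\mathbb Z\omega_3,$$

and $k(\gamma)\in\mathbb Z^3$ is defined by $\gamma-k(\gamma)\cdot\omega\in\mathbb Z$. Thus $k$ identifies $\Gamma\cap[0,1)$ with $\mathbb Z^3$. We write $|\cdot|$ for the maximum norm.

The idea is to build in $\mathbb Z^3$ a ladder of loops of size $4^j$, coupled like electrical transformers. From one loop to the next the current doubles and the potential is almost halved. After averaging over random ladders, currents and potential differences have size about $8^{-j}$ on about $64^j$ sites. The data must separate these sites in time, and $8^{-j}=(64^{-j})^{1/2}$ explains the exponent. The mechanism was suggested by De Giorgi's example for elliptic systems [6], and the averaging is the method of random paths (see Ref. [11]).

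Fix $\theta>1$ and $1<\Lambda<2$, and put $\varepsilon=(\Lambda-1)/32$. Choose a Lipschitz function $f$ on $\mathbb R^3$, supported in $\{1/2<|y|<32\}$, such that

$$f(y)=\big(1+\varepsilon(y_1+y_3)\big)\frac{y_2}{y_1}\quad\text{on } Q=\{y:\ y_1,y_3\in[1,8],\ |y_2|\le2y_1\}.$$

Set $M=(1+20\operatorname{Lip}f)/\varepsilon$. Let $\mathbf e_j$ be the standard basis vectors of $\mathbb R^3$, with indices modulo 3, and consider the finite sets

$$S=\{\sigma\in\Gamma:\ |\sigma|<1,\ |k(\sigma)|\le4M+1\},\qquad V=\{\mathbf e_j,\ 2\mathbf e_j-\mathbf e_{j-1}:\ j=1,2,3\}.$$

For an $\mathbb R^3$-valued function $U$ on $\mathbb R$ or on $\Gamma$, define

$$(BU)_{\sigma,v}(t)=\langle v,U(t+\sigma)-U(t)\rangle,\qquad(\sigma,v)\in S\times V.$$

Its adjoint is $B^*P(t)=\sum_{\sigma,v}\big(P_{\sigma,v}(t-\sigma)-P_{\sigma,v}(t)\big)v$.

Let $r_i=r_0^{\theta^i}$ for $i\ge0$, with $r_0\ge4M+1$ so large that $\sum_ir_i/r_{i+1}\le10^{-3}$. Choose a decreasing sequence $h_i>0$ such that

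$$\operatorname{dist}(g\cdot\omega,\mathbb Z)>4h_i\quad\text{for } g\in\mathbb Z^3,\ 0<|g|\le4r_{i+2}.\tag{7}$$

In particular $h_i<1/8$. Put

$$Z_i=\{g\in\mathbb Z^3\setminus\{0\}:\ \operatorname{dist}(g\cdot\omega,\mathbb Z)\le2h_i\}.$$

Distinct points of $Z_i\cup\{0\}$ are more than $4r_{i+2}$ apart. The cubes $\{|y-g|\le2r_i\}$, $g\in Z_i$, will be called *holes*. They are the places where earlier parts of the construction recur, and the ladder must avoid them.

**Lemma 4** *There exist a map $X:\mathbb R^3\to\mathbb R^3$, a Borel set $E\subset\mathbb R$ and a Borel map $y\mapsto[y]$ from $\mathbb R^3$ to $\mathbb Z^3$ such that:*

*(a) $X$ is constant on each hole, $|y|/2\le|X(y)|\le2|y|$, and the Lipschitz constant of $X$ on $\{|y|\le R\}$ is at most $R^{o(1)}$ as $R\to\infty$;*

*(b) $E\cap[R,2R]$ has measure at least $R/2$ for every $R>0$;*

*(c) $|[y]-[y']|\le2|y-y'|+1$, and if some coordinate of $y$ lies in $E$, then $[y]$ is in no hole and $|X([y])-y|\le1$.*

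*Proof* We first move the holes close to regular grids. Let $\mathcal L_i=r_{i+1}(\mathbb Z+\frac12)$ and

$$\psi_i(y)=\sum_{g\in Z_i}\big(1-|y-g|/r_{i+2}\big)^+\zeta_{i,g},\qquad|\zeta_{i,g}|\le r_{i+1}/2.$$

The summands have disjoint supports, and $\psi_i(y)=0$ for $|y|\le3r_{i+2}$. The vectors $\zeta_{i,g}$ can be chosen so that

$$g+\sum_{i'\ge i}\psi_{i'}(g)\in\mathcal L_i^3,\quad\forall i,\ \forall g\in Z_i.$$

Indeed, for $i\le I$ this is achieved by downward induction, with $\psi_i=0$ for $i>I$. Each condition is closed and involves finitely many vectors, so we may let $I\to\infty$ along a diagonal subsequence.

The map $\Psi=\mathrm{id}+\sum_i\psi_i$ fixes $0$ and satisfies $\operatorname{Lip}(\Psi-\mathrm{id})\le10^{-3}$, so it is a bi-Lipschitz bijection. Since $\sum_{i'<i}|\psi_{i'}|\le r_i$, the point $\Psi(g)$ is within $r_i$ of $\mathcal L_i^3$ for every $g\in Z_i$.

Next we collapse the holes. Define

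$$\Pi_i(y)=g+\Big(\frac{|y-g|}{4r_i}-1\Big)^+(y-g)\quad\text{if } |y-g|\le8r_i,\ g\in Z_i,$$

and $\Pi_i(y)=y$ elsewhere. This map is 3-Lipschitz, moves points by at most $8r_i$, and is the identity for $|y|\le3r_{i+2}$. In particular $|\Pi_i(y)-y|\le3(r_i/r_{i+2})|y|$. Hence $\Pi=\lim_i\Pi_i\circ\dots\circ\Pi_0$ exists and changes norms by a factor in $[0.99,1.01]$. On $\{|y|\le R\}$ only the $O(\log\log R)$ maps with $r_{i+2}\le R$ act. The maps preceding $\Pi_i$ move points by at most $r_i$ in total, so $\Pi$ is constant on each hole. Thus $X=\Psi\circ\Pi$ satisfies (a).

Let $E=\{a\in\mathbb R:\operatorname{dist}(a,\mathcal L_i)>15r_i\text{ for all }i\}$. The intervals excluded for the index $i$ meet $[R,2R]$ only if $r_{i+1}\le5R$, and then at most $7R/r_{i+1}$ of them do. The excluded measure is at most $210R\sum_ir_i/r_{i+1}<R/2$, which proves (b).

Finally, let $[y]$ be obtained by rounding the coordinates of $\Psi^{-1}(y)$. The first inequality in (c) holds, and $|\Psi([y])-y|\le1$. If $|[y]-g|\le8r_i$ for some $g\in Z_i$, every coordinate of $y$ is within $1+10r_i$ of $\mathcal L_i$, and so is outside $E$. Otherwise $[y]$ is in no hole and $\Pi([y])=[y]$. This proves (c). □

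**Lemma 5** *There exist $j_0$ and functions $u_j:\Gamma\to\mathbb R^3$, $p_j:\Gamma\to\mathbb R^{S\times V}$, $j\ge j_0$, such that:*

*(a) $u_j$, $Bu_j$ and $p_j$ vanish at $\gamma$ unless $4^j/8\le|k(\gamma)|\le128\cdot4^j$; moreover, $Bu_j$ and $p_j$ vanish if $|k(\gamma)-g|\le r_i$ for some $i$ and $g\in Z_i$, and $p_j$ vanishes outside $[0,1)$;*

*(b) $|u_j|\le\kappa(\Lambda/2)^j$ and $|p_j|+|Bu_j|\le(\Lambda/8)^j2^{o(j)}$;*

*(c) $B^*p_j=0$, and the partial sums of $\sum_jp_j$ are nonnegative;*

*(d) with $u=\sum_ju_j$ and $p=\sum_jp_j$, we have $p\not\equiv0$, and each positive component of $p(\gamma)$ is at most the corresponding component of $Bu(\gamma)$.*

*Proof* Let $j_0$ be large. Put $\Delta_j=(\Lambda/8)^j$ and

$$f_j(y)=(\Lambda/2)^jf(4^{-j}y),\qquad u_j(\gamma)=f_j\big(X(k(\gamma))\big)\mathbf e_j.$$

Since $\operatorname{Lip}f_j=\Delta_j\operatorname{Lip}f$ and $r_i\ge4M+1$, the assertions about $u_j$ and $Bu_j$ in (a) and (b) follow from Lemma 4(a).

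*Step 1: a random ladder.* Choose independently $\beta$ uniformly in $[1,2]$, and $a_j,a_j'$ uniformly in $E\cap[4^j,2\cdot4^j]$. *Rung $j$* is the oriented segment from $(a_j,-\beta a_j,a_j')$ to $(a_j,\beta a_j,a_j')$. The two *rails of level $j$* are the broken lines

$$(a_j,\pm\beta a_j,a_j')\to(a_{j+1},\pm\beta a_{j+1},a_j')\to(a_{j+1},\pm\beta a_{j+1},a_{j+1}'),$$

oriented as written for the sign $+$ and backwards for the sign $-$. Rung $j$, these rails and the reverse of rung $j+1$ form the closed *loop $j$*. It lies in $4^jQ$, each of its six segments has length at least $2\cdot4^j$, and each of its points has a coordinate in $E$.

On the rails $y_2/y_1=\pm\beta$, so $f_j$ increases along both oriented rails of level $j$ at a rate of at least $\varepsilon\Delta_j$ per unit length. On rung $j>j_0$, with $z=4^{-j}(a_j+a_j')\le4$,

$$\frac{\partial}{\partial y_2}(2f_j-f_{j-1})=\frac{(\Lambda/2)^{j-1}}{a_j}\big(\Lambda(1+\varepsilon z)-1-4\varepsilon z\big)\ge\frac{16\varepsilon(\Lambda/2)^{j-1}}{2\cdot4^j}\ge\varepsilon\Delta_j.$$

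On rung $j_0$ we have $\partial f_{j_0}/\partial y_2\ge\Delta_{j_0}/2\ge\varepsilon\Delta_{j_0}$.

*Step 2: the currents.* Cut each segment into the least number of equal pieces of length in $[M,2M]$. A piece from $y$ to $y'$ determines a *step* from $\gamma$ to $\gamma'$, where $\gamma,\gamma'\in\Gamma\cap[0,1)$, $k(\gamma)=[y]$ and $k(\gamma')=[y']$. By Lemma 4(c), $\gamma'-\gamma\in S$. For $I\ge j_0$ assign labels and weights to the steps as follows.

| Steps on | Label | Weight |
|---|---|---|
| the rails of level $j$, $j_0\le j\le I$ | $\mathbf e_j$ | $2^j$ |
| rung $j$, $j_0<j\le I$ | $2\mathbf e_j-\mathbf e_{j-1}$ | $2^{j-1}$ |
| rung $j_0$ | $\mathbf e_{j_0}$ | $2^{j_0}$ |
| the reverse of rung $I+1$ | $\mathbf e_I$ | $2^I$ |

Let $p^I_{\sigma,v}(\gamma)\ge0$ be the expected total weight of the steps from $\gamma$ to $\gamma+\sigma$ with label $v$. Set $p_j=p^j-p^{j-1}$, where $p^{j_0-1}=0$.

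For any $W:\Gamma\to\mathbb R^3$, the sum $\sum_\gamma\langle p^I(\gamma),BW(\gamma)\rangle$ is the expectation of

$$\sum_{j=j_0}^I2^j\cdot\big(\text{total increment of }\langle\mathbf e_j,W\rangle\text{ over the steps of loop }j\big)=0.$$

This proves (c). Only steps on loop $j$, in either direction, contribute to $p_j$. So the remaining assertions of (a) follow from Lemma 4.

A step starting at $\gamma$ comes from a division point within distance 1 of $X(k(\gamma))$. Each segment has at most one such point, because $M>2$. A given segment of loop $j$ passes within distance 1 of a given point with probability at most $\kappa16^{-j}$. Indeed, for a rung this confines two of the variables $a_j,a'_j,a_{j+1},a'_{j+1}$ to intervals of length 2. For a segment of a rail it confines one of them to such an interval, and $\beta$ to an interval of length $\kappa4^{-j}$. The bound then follows from Lemma 4(b). Therefore $|p_j|\le\kappa8^{-j}$ with an absolute constant, and (b) is proved.

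*Step 3: proof of (d).* Clearly $p\not\equiv0$. If $p_{\sigma,v}(\gamma)>0$, the corresponding step occurs for some ladder in one of the first three lines of the table, say at level $j$.

Within distance 1 of loop $j$, all $f_{j'}$ with $j'\ne j$ and $j'\equiv j\pmod 3$ vanish. Moreover, rung $j>j_0$ lies on both loop $j$ and loop $j-1$. Hence $(Bu)_{\sigma,v}(\gamma)$ is the increment of $f_j$, or of $2f_j-f_{j-1}$, from $X([y])$ to $X([y'])$. These functions have Lipschitz constant at most $10\Delta_j\operatorname{Lip}f$. By Step 1 and Lemma 4(c),

$$(Bu)_{\sigma,v}(\gamma)\ge(\varepsilon M-20\operatorname{Lip}f)\Delta_j=\Lambda^j8^{-j}.$$

By (a), only levels $j'$ with $|j'-j|\le5$ contribute to $p(\gamma)$, so $|p(\gamma)|\le\kappa8^{-j}$ with $\kappa$ absolute. It suffices to take $\Lambda^{j_0}\ge\kappa$. □

We now pass from $\Gamma$ to the time axis. Positive and negative parts of vectors are taken componentwise.

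**Lemma 6** *There exist a bounded measurable $U:\mathbb R\to\mathbb R^3$ and a continuous $b:\mathbb R\to\mathbb R^{S\times V}$, both with compact support, such that*

$$P=(BU+b)^+\quad\text{satisfies}\quad B^*P=0,$$

*and $P$ has distinct one-sided limits at some point. If $\omega=(2^{1/4},2^{1/2},2^{3/4})$ and $0<\alpha<1/2$, the parameters can be chosen so that $b$ is $\alpha$-Hölder.*

*Proof* Let $\ell_j=h_i$, where $i$ is the least index with $r_i\ge128\cdot4^j$. Put $\chi_j(s)=0$ for $s<0$ and $\chi_j(s)=\min\{1,(2-2s/\ell_j)^+\}$ for $s\ge0$. Define

$$U(t)=\sum_j\sum_{\gamma\in\Gamma}\chi_j(t-\gamma)u_j(\gamma),\qquad P(t)=\sum_j\sum_{\gamma\in\Gamma}\chi_j(t-\gamma)p_j(\gamma).$$

By (7), at most one $\gamma$ contributes for given $j$ and $t$. By Lemma 5(b), the series converge absolutely and uniformly. They commute with translations by $\Gamma$, so $B^*P=0$ and $BU$ is the analogous series with coefficients $Bu_j(\gamma)$. Since $\chi_j$ is nonincreasing in $j$, summation by parts and Lemma 5(c) give $P\ge0$. Also $P=0$ outside $[0,2]$.

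Call $\gamma$ *active* if $p_j(\gamma)\ne0$ or $Bu_j(\gamma)\ne0$ for some $j$. Let $I_\gamma=[\gamma-h_i,\gamma+h_i]$, where $i=i(\gamma)$ is the least index with $|k(\gamma)|\le r_i$. The contribution of $\gamma$ to $P$ and to $BU$ is supported in $I_\gamma$.

The intervals of distinct active points are disjoint. Indeed, suppose that $I_\gamma$ meets $I_{\gamma'}$ and $i=i(\gamma)\le i(\gamma')$. Then $0<|\gamma'-\gamma|\le2h_i<1$, so $g=k(\gamma')-k(\gamma)$ belongs to $Z_i$. Since $|k(\gamma')-g|\le r_i$, the point $\gamma'$ is not active, by Lemma 5(a).

Let $\gamma$ be active, let $j$ be the largest level contributing at $\gamma$, and put $w=p(\gamma)-Bu(\gamma)$. On $I_\gamma$ we have $P=BU=0$ for $t<\gamma$, while $P=p(\gamma)$ and $P-BU=w$ on $[\gamma,\gamma+\ell_j/2]$. For $t\in I_\gamma$ set

$$Y(t)=\Big(1-\frac{2|t-\gamma|}{\ell_j}\Big)^+\cdot\begin{cases}w^-,&t<\gamma,\\ w^+,&t\ge\gamma,\end{cases}$$

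and set $Y=0$ outside these intervals. Then $Y\ge0$, and $\langle Y,P\rangle=0$ by Lemma 5(d). Thus $b=P-BU-Y$ satisfies $P=(BU+b)^+$.

Both one-sided limits of $b$ at $\gamma$ equal $-w^-$, and $b$ vanishes at the ends of $I_\gamma$. Only the levels $j-5,\dots,j$ contribute at $\gamma$. Hence, on $I_\gamma$,

$$|b|\le\delta_j,\qquad\operatorname{Lip}b\le\delta_j/\ell_j,\qquad\text{where }\delta_j=(\Lambda/8)^j2^{o(j)}\to0.$$

The active points of each level form a locally finite set, and $b=0$ outside the intervals $I_\gamma$. So $b$ is bounded and continuous. On the other hand, $P$ jumps at every $\gamma$ with $p(\gamma)\ne0$.

Since the intervals are disjoint, $b$ is $\alpha$-Hölder as soon as $\sup_j\delta_j\ell_j^{-\alpha}<\infty$. Let $\omega=(2^{1/4},2^{1/2},2^{3/4})$. The product of the four conjugates of a nonzero element of $\Gamma$ is a nonzero integer, which gives $\operatorname{dist}(g\cdot\omega,\mathbb Z)\ge\kappa^{-1}|g|^{-3}$ for $g\neq0$. We may thus take $h_i=\kappa^{-1}r_{i+2}^{-3}$ in (7). For large $j$, the index $i$ defining $\ell_j$ satisfies $r_{i+2}=r_{i-1}^{\theta^3}<(128\cdot4^j)^{\theta^3}$. Therefore

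$$\delta_j\ell_j^{-\alpha}\le\big(\Lambda\,64^{\alpha\theta^3}/8\big)^j2^{o(j)}.$$

For $\alpha<1/2$ this is bounded if $\Lambda$ and $\theta$ are close enough to 1.

It remains to make the supports compact. Replace $U$ by $\mathbf 1_{[-2,4]}U$. Then $BU$ is unchanged on $[-1,3]$ and vanishes outside $[-3,5]$. Subtract $\kappa\operatorname{dist}(t,[0,2])$ from each component of $b$, where $\kappa\ge\sup|b|+\sup|BU|$. Multiply the result by a nonnegative, compactly supported Lipschitz function equal to 1 on $[-3,5]$. Now $BU+b$ is unchanged on $[0,2]$ and nonpositive elsewhere, so $P$ is unchanged. □

We can now prove the main result. The covering graph in the proof is the voltage construction of Ref. [8].

**Theorem 6** *Let $1,\omega_1,\omega_2,\omega_3$ be linearly independent over $\mathbb Q$. There exist an acyclic network and continuous, compactly supported demands such that:*

*(a) the transit times are positive and belong to $\mathbb Z+\mathbb Z\omega_1+\mathbb Z\omega_2+\mathbb Z\omega_3$;*

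*(b) every link has the cost $c_e(t,x)=1+x_e$, and there are no capacity constraints;*

*(c) each O/D pair is joined by at most two paths of the graph, all of them admissible;*

*(d) the unique equilibrium link flow has a jump discontinuity.*

*If $\omega=(2^{1/4},2^{1/2},2^{3/4})$, then for every $0<\alpha<1/2$ the network and the demands can be chosen so that the demands are $\alpha$-Hölder.*

*Proof* *Step 1: a complementarity system.* Take $U,b,P$ from Lemma 6 and let $Y=P-BU-b\ge0$. Choose a compactly supported Lipschitz function $\varphi\ge\max\{|U|,|Y|\}$. Put $v=(U,Y-\varphi)$, $\bar b=b+\varphi$ and $\mathcal B=(B\ \ \mathrm{Id})$, where $\varphi$ is added to or subtracted from each component. Since $\mathcal B^*P=(0,P)$, for every $i$ we have

$$P=\mathcal Bv+\bar b,\qquad|v_i|\le\varphi,\qquad(\mathcal B^*P)_i\ge0,\qquad(\mathcal B^*P)_i\,(\varphi+v_i)=0.\tag{8}$$

Each variable $v_i$ enters $\mathcal Bv$ through a finite list of *terms* $(a,\epsilon,\sigma)$, with $\epsilon=\pm1$ and $\sigma\in\Gamma$. Such a term contributes $\epsilon v_i(t-\sigma)$ to the row $a$, and a coefficient 2 counts as two terms.

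We may assume that the terms of each variable lie in distinct rows. To see this, take an integer $q$ larger than the length of every list, and make copies of all variables and rows indexed by $\mathbb Z/q\mathbb Z$. Send the $h$th term of copy $s$ of a variable to copy $s+h$ of its row. If all copies carry the original functions, (8) is preserved.

Number the rows $a=1,2,\dots$ and delay row $a$, together with $P_a$ and $\bar b_a$, by $a$ times a large integer. This also preserves (8). The terms $(a_h,\epsilon_h,\sigma_h)$, $1\le h\le s$, of any variable $v_i$, listed with $a_1<\dots<a_s$, now satisfy $\sigma_1>0$ and $\sigma_{h+1}>\sigma_h+1$. Moreover

$$(\mathcal B^*P)_i(t)=\sum_h\epsilon_hP_{a_h}(t+\sigma_h).\tag{9}$$

*Step 2: the network.* We first define a graph $G_0$. For each row $a$ take two parallel links $e_a^\pm$, and for each variable $v_i$ two parallel links $\hat e_i^\pm$ and a node $o_i$. These links have transit time 1, and all the nodes introduced are distinct. For each variable add its own *connectors*:

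- from $o_i$ to the tail of $e^\pm_{a_1}$, with transit time $\sigma_1$;
- from the head of $e^\pm_{a_h}$ to the tail of $e^\pm_{a_{h+1}}$, with transit time $\sigma_{h+1}-\sigma_h-1$, for $h<s$;
- from the head of $e^\pm_{a_s}$ to the tail of $\hat e_i^\pm$, with transit time 1.

The graph $G_0$ is acyclic. Let $\Xi$ be the vector space over $\mathbb Z/2\mathbb Z$ with one basis vector for each row and each connector. Label each connector with its own basis vector, $e_a^-$ with that of $a$, and $\hat e_i^-$ with the sum of those of $a_1,\dots,a_s$. Label $e_a^+$ and $\hat e_i^+$ with 0.

The network $G$ has the nodes $(w,\xi)$, with $w$ a node of $G_0$ and $\xi\in\Xi$. Each link of $G_0$ from $w$ to $w'$ with label $\xi'$ has, for each $\xi$, a copy from $(w,\xi)$ to $(w',\xi+\xi')$ with the same transit time. Then $G$ is acyclic and satisfies (a). We assign the costs in (b).

*Step 3: demands and flows.* Fix a variable $v_i$, a vector $\xi\in\Xi$ and a sign $\epsilon$. Consider the path of $G_0$ that uses the connectors of $v_i$ and the links $e_{a_1}^{\epsilon_1},\dots,e_{a_s}^{\epsilon_s},\hat e_i^{\epsilon}$. Consider also the path obtained by reversing all these signs. Their labels have the same sum, so their lifts starting at $(o_i,\xi)$ end at the same node.

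No other path of $G$ joins these two nodes. Its projection would have the same sum of labels, hence the same connectors, and then it would have either none or all of the signs reversed. We make the two nodes an O/D pair with demand $\varphi/2$. We send $(\varphi+v_i)/4$ along the first path and $(\varphi-v_i)/4$ along the second.

Each copy of $e_a^\pm$ is the only path between its ends. We make these ends an O/D pair with demand $(\bar b_a)^\pm$. Thus (c) holds, and all demands have the regularity of $b$.

*Step 4: the equilibrium.* Each copy of a link on a path of $G_0$ belongs to exactly one lift of that path. Hence all copies of a link carry the same flow. The flows on $\hat e_i^+$ and $\hat e_i^-$ coincide, because both signs $\epsilon$ were used. The flow on a copy of $e_a^\pm$ is

$$x_a^\pm(t)=(\bar b_a)^\pm(t)+\frac12\sum_i\ \sum_{\text{terms }(a,\epsilon,\sigma)\text{ of }v_i}(\varphi\pm\epsilon v_i)(t-\sigma).$$

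Therefore $x_a^+-x_a^-=P_a$, while $x_a^++x_a^-$ is continuous.

For an O/D pair with two paths, the cost of the first path minus that of the second is the quantity (9). By (8) it is nonnegative, and where it is positive the first path is unused. So the flow is an equilibrium. Its link flow is the unique one by Theorem 1, and it jumps where $P$ does. A translation of time places the supports of the demands in an interval $[0,T]$. □

In computations the transit times are rounded to rational numbers. The next result shows that rounding does not remove the difficulty.

**Corollary 1** *Assume (3). Let $\tau^{(j)}\to\tau$, keep all other data fixed, and let $x^{(j)}$ and $x$ be the equilibrium link flows. Under the assumptions of Theorem 5, $x^{(j)}\to x$ uniformly. For a network of Theorem 6 and rational $\tau^{(j)}$, the functions $x^{(j)}$ are continuous but have no common modulus of continuity.*

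*Proof* Along a subsequence the equilibria $H^{(j)}$ converge weakly to some $H\in\mathbf K$. By monotonicity, $\int_0^T\langle C^{(j)}(F),F-H^{(j)}\rangle\,dt\ge0$ for all $F\in\mathbf K$. Translations are strongly continuous in $L^2$, so $C^{(j)}(F)\to C(F)$ strongly. By Minty's Lemma (see Ref. [10]), $H$ solves (1). By uniqueness of the link flow, the whole sequence $x^{(j)}$ converges weakly to $x$.

If the $x^{(j)}$ have a common modulus of continuity, the Arzelà–Ascoli theorem shows that the convergence is uniform and that $x$ is continuous. The assertions now follow from Theorems 3, 5 and 6. □

**Remark 2** The network of Theorem 6 depends on $\alpha$ and has many destinations. By Theorem 4, one destination is not enough. We do not know the least possible number of destinations, whether $1/2$-Hölder data always give continuity, or whether the exponent $\alpha-1/2$ in Theorem 5 is optimal.

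## 5 Continuity for evolutionary quasi-variational inequalities with transit times

For costs that act instant by instant, continuous elastic equilibria are the subject of Theorem 8 in Ref. [2]. With transit times we have the following result.

**Theorem 7** *Let $c$ satisfy (3) and (4), and let the elastic demand $\rho$ be as in Sect. 2. Then problem (5) has a solution. The link flow of every solution is continuous if the transit times have rank at most three. For any rank it is $(\alpha-1/2)$-Hölder if $\lambda,\mu,c(\cdot,x)$ and $\rho(\cdot,x)$ are $\alpha$-Hölder, uniformly in $x\in D$, with $1/2<\alpha\le1$.*

*Proof* Let $\mathcal D$ be the closed convex set of functions in $C([0,T],\mathbb R^l)$ lying between $\Phi\lambda$ and $\Phi\mu$. To each demand in $\mathcal D$ associate $\rho_H\in\mathcal D$, where $H$ is a corresponding equilibrium. This map is well defined by Theorem 1. It is continuous by Lemma 3 and the uniform continuity of $\rho$ on $[0,T]\times D$, and its range is bounded and equicontinuous. Schauder's theorem gives a fixed point, hence a solution of (5).

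Every solution $H$ of (5) solves (1) with the demand $\rho_H$, which inherits the modulus of continuity of $\rho$ in $t$. Theorems 3 and 5 then apply. □

**Remark 3** The regularity assertions hold, with the same proof, for every solution of the model in which the demand averages $\rho(t,H(s))$ over the path flows, as in Ref. [2]. Fixed demands are a special case of elastic ones, so Theorem 6 shows that the thresholds three and $1/2$ cannot be moved for problem (5) either.
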